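# One Controller for Every Risk Level: A Sharp Factor $e$ for Linear Systems with Symmetric Constraints and Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe controller is normally tuned to one risk level, with worst-case design as the extreme case, and it may be poor at other levels. This paper shows that, up to universal constants, the level need not be chosen when the dynamics are linear, the constraints are convex and symmetric, and the disturbance model is invariant under sign changes. Suppose that for each $r\ge r_0>0$ some controller violates the $r$-fold dilation of the constraints with probability at most $\epsilon(r)$. For every $N$, we construct one controller that violates the $(1+1/N)^{N+1}r$-fold dilation with probability at most $2N\epsilon(r)$, for all these $r$ at once. No moment or stability assumption is needed. The limiting factor $e$ is optimal for bounded zero-mean disturbances, and affine controllers attain no constant factor. For nonlinear systems with bounded zero-mean disturbances and bounded inputs, we also show that a deterministic game determines the smallest achievable risk, up to universal factors and a tracking margin on the safe set.

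## I. Introduction

Safety guarantees for uncertain systems come in two kinds. Worst-case methods such as input-to-state safety (ISSf) [1] give a set that the state never leaves. Stochastic methods give a smaller set that the state leaves with small probability, using martingales [2], [3], probabilistic tubes [4], [5], or chance-constrained optimization [6].

Cosner, Culbertson, and Ames [7] joined the two for discrete-time control barrier functions (DTCBFs). Using Freedman's inequality [8], they bound the exit probability of every expansion of the safe set. The result is a *risk curve*, which decays as the set grows and vanishes at the ISSf set. They observe that this curve need not be tight. It also describes one given controller, whereas the best controller changes from point to point along the curve. This raises two questions. Can one controller be nearly optimal along the whole curve, including its worst-case end? And where does the optimal curve lie?

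Earlier work on the first question takes different forms. Mixed $H_2/H_\infty$ design [9] trades off two criteria. Competitive control [10] compares a quadratic cost with that of a clairvoyant controller, with a ratio that depends on the system. The closest construction is that of Yu and Ho [11], who divide the disturbance by magnitude among several linear controllers. To our knowledge, no earlier result competes with all causal controllers at all risk levels with constants independent of the system.

On the second question, deterministic games are known to govern optimal exit problems in the small-noise limit [12], [13]. At a fixed noise level, set erosion [4] gives a sufficient condition for safety, but no converse for the optimal risk.

We make three contributions.

1. For linear systems with symmetric convex constraints and sign-invariant disturbance models, we merge controllers designed for different risk levels into one. The price is a factor $(1+1/N)^{N+1}$ in the size of the constraints and $2N$ in risk (Thm. 1).
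2. For every nontrivial scalar model of this kind with bounded zero-mean disturbances, we show that any size factor below $e$ can force an arbitrarily large loss in risk (Thm. 2).
3. For nonlinear systems with bounded zero-mean disturbances and bounded inputs, we bound the optimal risk from both sides by a deterministic game. The bounds hold up to a tracking margin, which is explicit for contracting systems (Thm. 3 and Prop. 2).

The geometric schedule, the constant $e$, and the summation in our lower bound are adapted from online bidding [14]. The use of reflected disturbances follows Lévy's inequality [15]. Thm. 3 combines robust superhedging [16] with ideas from mean-field large deviations [17], [18] and defensive forecasting [19].

## II. Background

Consider the system
$$\mathbf x_{k+1}=\mathbf F_k(\mathbf x_k,\mathbf u_k,\mathbf d_k),\qquad k=0,\dots,K-1,\tag{1}$$
with fixed $\mathbf x_0\in\mathbb R^n$, inputs $\mathbf u_k\in\mathbb R^m$, and disturbances $\mathbf d_k\in\mathbb R^\ell$. We write $\mathbf u,\mathbf d$ for whole sequences and $\mathbf d_{<k}$ for $(\mathbf d_0,\dots,\mathbf d_{k-1})$. For a set of times $A$, the sequence $\mathbf d^A$ equals $\mathbf d$ on $A$ and zero elsewhere.

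Let each $\mathcal P_k$ be a nonempty Borel set of probability laws on $\mathbb R^\ell$. A law $\mathbb P$ of $\mathbf d$ is *admissible* if the conditional law of each $\mathbf d_k$ given $\mathbf d_{<k}$ lies in $\mathcal P_k$ almost surely. Singletons describe independent disturbances with known laws. The *Freedman class* consists of all zero-mean laws with $\|\mathbf d_k\|\le\delta$ and covariance at most $\sigma^2\mathbf I$.

A *controller* $\pi$ is a sequence of universally measurable maps $\mathbf u_k=\pi_k(\mathbf d_{<k})$. Past disturbances are thus known, as they are when they can be recovered from the measured state.

### A. Safety and Risk Curves

We describe nested safety requirements by a Borel function $J(\mathbf u,\mathbf d)$, and call a trajectory *safe at level $r$* if $J\le r$. For a barrier function $h$, the choice $J=\max_k(-h(\mathbf x_k))$ gives the expanded safe sets $\{h\ge-r\}$ of [7]. Input constraints can be included in $J$.

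**Definition 1 (Risk Curve).** The risk curve of $\pi$ and the optimal risk curve are
$$P_\pi(r)=\sup_{\mathbb P\text{ admissible}}\mathbb P\{J(\pi(\mathbf d),\mathbf d)>r\},\qquad P^\star(r)=\inf_\pi P_\pi(r).$$

**Definition 2 (Pointwise Achievability).** Let $r_0>0$. A nonincreasing function $\epsilon:[r_0,\infty)\to[0,\infty)$ is *pointwise achievable* if, for each $r\ge r_0$, some Borel controller $\pi^r$ has $P_{\pi^r}(r)\le\epsilon(r)$.

### B. Existing Martingale and Worst-Case Guarantees

Suppose $h(\mathbf x_0)\ge0$ and that, given the past, $h(\mathbf x_{k+1})$ has mean at least $\alpha h(\mathbf x_k)$, with $\alpha\in(0,1)$. Suppose also that it has variance at most $\sigma^2$ and falls at most $\delta$ below its mean. For $J=\max_k(-h(\mathbf x_k))$ and $r\ge0$, the results of [7] give
$$P_\pi(r)\le H\Big(\tfrac{\alpha^K(h(\mathbf x_0)+r)}{\delta},\tfrac{\sigma\sqrt K}{\delta}\Big),\qquad H(\lambda,\xi)=\Big(\tfrac{\xi^2}{\lambda+\xi^2}\Big)^{\lambda+\xi^2}e^\lambda,\tag{2}$$
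and ISSf gives $P_\pi(r)=0$ for $r\ge\delta/(1-\alpha)$.

We use two standard tools. The first is Ville's inequality: a nonnegative supermartingale satisfies $\mathbb P\{\max_kM_k\ge1\}\le\mathbb E M_0$. The second is dynamic programming.

**Lemma 1 ([20, Props. 7.47, 7.48, 7.50]).** For a Borel controller $\pi$ and a level $r$, define
$$Z_K(\mathbf d)=\mathbb 1\{J(\pi(\mathbf d),\mathbf d)>r\},\qquad Z_k(\mathbf d_{<k})=\sup_{\mu\in\mathcal P_k}\int Z_{k+1}(\mathbf d_{<k},\mathbf z)\,\mu(d\mathbf z).\tag{3}$$
These functions are universally measurable, and $Z_0=P_\pi(r)$.

## III. Safety Guarantees at Every Risk Level

This section proves the main result, shows that it is tight, extends it, and then locates $P^\star$. The main result needs two assumptions.

**Assumption 1 (Symmetric Convex Constraints).** $J$ is a seminorm of the pair $(\mathbf u,\mathbf d)$.

This holds when (1) is linear, states and inputs are measured from a nominal trajectory, and $\{J\le r\}$ is the $r$-fold dilation of a closed, symmetric, convex neighborhood of that trajectory. The constraints may vary with time and couple different times.

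**Assumption 2 (Sign Invariance).** If the law of $\mathbf z$ is in $\mathcal P_k$, then so is the law of $-\mathbf z$.

This holds for independent symmetric disturbances, however heavy their tails. It also holds for the Freedman class, whose individual laws need not be symmetric.

### A. Main Result: One Controller for All Risk Levels

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\epsilon$ be pointwise achievable on $[r_0,\infty)$. For every integer $N\ge1$ there is a single controller $\pi$ such that
$$P_\pi\Big(\big(1+\tfrac1N\big)^{N+1}r\Big)\le2N\,\epsilon(r)\qquad\text{for all }r\ge r_0.\tag{4}$$

For $N=1$ this reads $P_\pi(4r)\le2\epsilon(r)$. As $N$ grows, the size factor decreases to $e$. Wherever $\epsilon(r)=0$, the guarantee is almost sure.

The controller is a relay. Each stage handles incoming disturbances until it can no longer guarantee its own level, and then passes them to a more tolerant stage. The difficulty is that a stage starts on a disturbance selected for being dangerous, so the guarantee of $\pi^r$ does not apply directly. We remove this bias by giving $\pi^r$ a fictitious past, obtained by changing signs in the real one.

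The proof has four steps: **(Step 1)** build one stage, **(Step 2)** bound the probability that it hands over, **(Step 3)** average $N$ chains of stages, and **(Step 4)** add up their levels.

*Proof.* **(Step 1)** Fix $r\ge r_0$, and let $Z_k$ be the functions (3) for $\pi^r$ at level $r$. Let $\tau\in\{0,\dots,K-1,\infty\}$ be a starting time such that $\{\tau=k\}$ is determined by $\mathbf d_{\le k}$. If $\tau=\infty$, the stage outputs zero and we set $\tau'=\infty$.

For $\mathbf s\in\{\pm1\}^k$, write $\mathbf s\mathbf d_{<k}=(s_0\mathbf d_0,\dots,s_{k-1}\mathbf d_{k-1})$. On $\{\tau=k\}$, choose the first $\mathbf s$, in a fixed order, that minimizes
$$Z_{k+1}(\mathbf s\mathbf d_{<k},\mathbf d_k)+Z_{k+1}(\mathbf s\mathbf d_{<k},-\mathbf d_k).\tag{5}$$
Define
$$\mathbf d^\pm=(\mathbf s\mathbf d_{<\tau},\,\pm\mathbf d_{\ge\tau}),\qquad\tilde{\mathbf u}=\tfrac12\big(\pi^r(\mathbf d^+)-\pi^r(\mathbf d^-)\big).$$
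The two copies agree before time $\tau$, so $\tilde{\mathbf u}_i=0$ for $i\le\tau$. Hence every $\tilde{\mathbf u}_i$ is a function of $\mathbf d_{<i}$.

For $k\ge\tau$, a *plan at time $k$* is an input sequence $\mathbf w$ with
$$\mathbf w_i=\tilde{\mathbf u}_i\ \text{ for } i\le\min\{k+1,K-1\},\qquad J(\mathbf w,\mathbf d^{[\tau,k]})\le r.\tag{6}$$
The plans at time $k$ form a closed convex set determined by $\mathbf d_{\le k}$. Let $\tau'$ be the first $k\ge\tau$ at which this set is empty, or $\infty$ if there is none.

The stage applies $\tilde{\mathbf u}_i$ for $i\le\tau'$. Afterwards it follows the plan of least Euclidean norm at time $\tau'-1$, or outputs zero if $\tau'=\tau$. By (6), that plan agrees with the inputs already applied. If $\tau'=\infty$, then $\tilde{\mathbf u}$ is itself the plan at time $K-1$. In every case the output $\mathbf w$ of the stage is causal and satisfies
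$$J(\mathbf w,\mathbf d^{[\tau,\tau')})\le r\qquad\text{for every }\mathbf d.\tag{7}$$

**(Step 2)** Fix an admissible $\mathbb P$. We claim that
$$\mathbb P\{\tau'<\infty\}\le2\epsilon(r).\tag{8}$$
By (3) and Assumption 2,
$$\bar Z_k=2^{-k}\sum_{\mathbf s\in\{\pm1\}^k}Z_k(\mathbf s\mathbf d_{<k})$$
is a supermartingale. Define
$$M_k=\begin{cases}2\bar Z_k,&k\le\tau,\\ Z_k(\mathbf d^+_{<k})+Z_k(\mathbf d^-_{<k}),&k>\tau.\end{cases}$$

The event $\{\tau\ge k\}$ is determined by $\mathbf d_{<k}$. On this event $M_{k+1}\le2\bar Z_{k+1}$, because the average of (5) over $\mathbf s$ is $2\bar Z_{k+1}$. On its complement, (3) and Assumption 2 give the supermartingale inequality for each of the two terms. Thus $M$ is a nonnegative supermartingale with $M_0=2Z_0\le2\epsilon(r)$.

Suppose that $k\ge\tau$ and $M_{k+1}<1$. Draw a continuation $\mathbf g=(\mathbf g_{k+1},\dots,\mathbf g_{K-1})$ from any product of laws in $\mathcal P_{k+1},\dots,\mathcal P_{K-1}$. Among the two sequences $(\mathbf d^\pm_{\le k},\mathbf g)$, the expected number that are unsafe under $\pi^r$ is at most $M_{k+1}<1$. Hence some $\mathbf g$ makes both safe at level $r$.

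Half the difference of these two sequences is $\mathbf d^{[\tau,k]}$. Since $J$ is a seminorm,
$$\tfrac12\big(\pi^r(\mathbf d^+_{\le k},\mathbf g)-\pi^r(\mathbf d^-_{\le k},\mathbf g)\big)$$
is a plan at time $k$. Therefore $\tau'<\infty$ implies $\max_kM_k\ge1$, and Ville's inequality gives (8).

**(Step 3)** Put $\omega=1+1/N$ and $r_j=\omega^jr_0$ for $j\ge0$. Let stage $j$ have level $r_j$, times $\tau_j,\tau_j'$, and output $\mathbf w^j$, where
$$\tau_0=\dots=\tau_{N-1}=0,\qquad\tau_{j+N}=\tau'_j.$$
The stages form $N$ chains, one for each residue modulo $N$. In each chain, at most $K$ stages have $\tau_j'>\tau_j$, and the others output zero. Thus $\pi(\mathbf d)=\frac1N\sum_j\mathbf w^j$ is a well-defined controller.

**(Step 4)** Given $r\ge r_0$, let $j$ be the least index with $r_j\ge r$, so that $r_j\le\omega r$. By (8) and the monotonicity of $\epsilon$, with probability at least $1-2N\epsilon(r)$ we have $\tau'_l=\infty$ for all $l=j,\dots,j+N-1$.

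On this event, all later stages output zero, and within each chain the intervals $[\tau_l,\tau'_l)$ with $l<j+N$ partition the horizon. Hence
$$(\pi(\mathbf d),\mathbf d)=\frac1N\sum_{l<j+N}\big(\mathbf w^l,\mathbf d^{[\tau_l,\tau_l')}\big).$$
By (7),
$$J(\pi(\mathbf d),\mathbf d)\le\frac1N\sum_{l<j+N}r_l\le\frac{r_{j+N}}{N(\omega-1)}=\omega^Nr_j\le\omega^{N+1}r.\qquad\blacksquare$$

If randomization is allowed, the functions $Z_k$ need not be computed. Drawing $\mathbf s$ uniformly when the stage starts gives (5) the mean $2\bar Z_{k+1}$, which is all that Step 2 uses. Each active stage then runs two copies of $\pi^r$ and solves one convex feasibility problem per step.

### B. Tightness of the Factor $e$

Above $e$, Thm. 1 loses only a constant factor in risk. Below $e$, the loss cannot be controlled by any function of the risk.

**Theorem 2.** Let $\ell=1$ and $\mathcal P_k=\mathcal P$ for all $k$. Suppose that $\mathcal P$ satisfies Assumption 2, consists of zero-mean laws on a common bounded interval, and contains a law other than the point mass at zero. Let $0<\kappa<e$, and let $\psi:[0,\infty)\to[0,\infty)$ be continuous at $0$ with $\psi(0)=0$.

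Then there are a horizon, a seminorm $J$, and a pointwise achievable curve $\epsilon$ such that no controller satisfies $P_\pi(\kappa r)\le\psi(\epsilon(r))$ on the whole domain of $\epsilon$.

The proof is in Appendix A. The theorem covers the scalar Freedman class and the uniform law. Its $J$ is a norm of the terminal state of a linear time-varying system.

The next result shows that symmetry of the constraints cannot simply be dropped, and that the merged controller must in general be nonlinear.

**Proposition 1.** Let the $\mathbf d_k$ be independent fair signs, and fix $\kappa,C\ge1$. Consider the requirement that $P_\pi(\kappa r)\le C\epsilon(r)$ for all $r\ge r_0$.

(a) For some convex, positively homogeneous $J$ and some pointwise achievable $\epsilon$, no controller meets it.

(b) For some seminorm $J$ and some $\epsilon$ that is pointwise achievable by linear controllers, no affine controller meets it.

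The proof is in Appendix B. Part (a) relies on designs with different feedforward terms, and one-sided constraints are allowed when the given controllers are odd, as linear feedback is. Indeed, let $J$ be finite, convex, and positively homogeneous, and let every $\pi^r$ be odd. Under Assumption 2, the curve $2\epsilon$ is pointwise achievable for the seminorm $\max\{J(\mathbf u,\mathbf d),J(-\mathbf u,-\mathbf d)\}$. So (4) holds with $4N$ in place of $2N$.

### C. Extending to Risk Measures and Asymmetric Disturbances

When the disturbance law is known, let $q_\pi(t)=\inf\{r\ge0:P_\pi(r)\le t\}$. The conditional value-at-risk of $J$ is $\mathrm{CVaR}_t(\pi)=\frac1t\int_0^tq_\pi$, with $\mathrm{CVaR}_0(\pi)=q_\pi(0)$. It ranges from the worst case at $t=0$ to the mean at $t=1$.

**Corollary 1.** Let Assumption 1 hold, let $J(\cdot,\mathbf 0)$ be a norm, and let the $\mathbf d_k$ be independent with known symmetric laws. For every $r_0>0$, a single controller $\pi$ satisfies
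$$\mathrm{CVaR}_t(\pi)\le9\inf_{\pi'}\mathrm{CVaR}_t(\pi')+4r_0\qquad\text{for all }t\in[0,1].$$

*Proof.* We first show that $\frac98P^\star$ is pointwise achievable. Every controller agrees almost surely with a Borel one, so only the case $P^\star(r)=0$ needs an argument.

In that case, take controllers with risks at most $2^{-i}$, $i\ge1$. By Borel–Cantelli, almost surely all but finitely many are safe, so their inputs form a bounded sequence. A bounded sequence of random vectors has a measurably chosen convergent subsequence [21, Lem. 2]. For $k=0,1,\dots$ in turn, pass to a subsequence, depending only on $\mathbf d_{<k}$, along which the $k$th input converges. The limit is a controller with zero risk.

Thm. 1 with $N=1$ now gives $P_\pi(4r)\le\frac94P_{\pi'}(r)$ for every $\pi'$ and all $r\ge r_0$. Hence $q_\pi(t)\le4r_0+4q_{\pi'}(4t/9)$. This settles $t=0$, and integration settles $t>0$. $\blacksquare$

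**Corollary 2.** Let Assumption 1 hold, let the $\mathbf d_k$ be independent with arbitrary known laws, and let $\epsilon$ be pointwise achievable. Then a single randomized controller has $\mathbb P\{J>9r\}\le5\epsilon(r)$ for all $r\ge r_0$.

*Proof.* Before starting, the controller draws an independent copy $\mathbf d'$ of $\mathbf d$ and independent fair signs $t_k$. The vectors
$$\big(t_k,\ t_k(\mathbf d_k+\mathbf d_k'),\ \mathbf d_k-\mathbf d'_k\big)$$
are independent and symmetric, and each determines $(\mathbf d_k,\mathbf d_k')$. Regard them as the disturbances, with the seminorm $J(\mathbf u,\mathbf d-\mathbf d')$.

The controller $\pi^r(\mathbf d)-\pi^r(\mathbf d')$ has risk at most $2\epsilon(r)$ at level $2r$. Thm. 1 therefore gives a causal $\mathbf u$ with $\mathbb P\{J(\mathbf u,\mathbf d-\mathbf d')>8r\}\le4\epsilon(r)$ for all $r\ge r_0$.

Let $\mathbf u^\circ$ be the least-norm minimizer of $J(\cdot,\mathbf d')$. It is known in advance, and $\mathbb P\{J(\mathbf u^\circ,\mathbf d')>r\}\le\epsilon(r)$. Apply $\mathbf u+\mathbf u^\circ$. $\blacksquare$

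### D. Locating the Optimal Risk Curve

We now drop Assumptions 1 and 2, so the dynamics may be nonlinear and the safe set nonconvex.

**Assumption 3 (Boundedness).** Every $\mathcal P_k$ equals one family $\mathcal P$ of zero-mean laws on $\mathcal D=\{\mathbf z:\|\mathbf z\|\le\delta\}$. The function $J:\mathbb R^{mK}\times\mathcal D^K\to(-\infty,\infty]$ has compact sublevel sets.

Give each deterministic disturbance $\mathbf z\in\mathcal D$ the price
$$I(\mathbf z)=\inf\{\mathrm{KL}(\nu\|\mu):\ \mu\in\mathcal P,\ \nu\text{ has mean }\mathbf z\},$$
where KL is relative entropy. For a sequence $\mathbf v$, let $I(\mathbf v)=\sum_kI(\mathbf v_k)$. The budget that an adversary needs to force a violation is
$$\beta(r)=\sup_{\bar\pi}\ \inf\{I(\mathbf v):\ \mathbf v\in\mathcal D^K,\ J(\bar\pi(\mathbf v),\mathbf v)>r\}.\tag{9}$$
Here $\bar\pi$ ranges over all causal maps $\bar{\mathbf u}_k=\bar\pi_k(\mathbf v_{<k})$, and $\inf\emptyset=\infty$.

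**Definition 3 (Tracking Margin).** Let $S\ge2$. A number $\eta\ge0$ is a *tracking margin for $S$* if there are a Borel set $\mathcal G\subseteq\mathcal D^K$ and Borel maps $\mathbf u_k=\mathsf T_k(\bar{\mathbf u}_{\le k},\bar{\mathbf d}_{<k},\mathbf d_{<k})$ with the following properties.

(a) $\mathcal G\supseteq\{I\le S\}$, and $\mathbb P\{\mathbf d\notin\mathcal G\}\le e^{-S}/40$ for every admissible $\mathbb P$.

(b) Under every law of $(\bar{\mathbf u},\bar{\mathbf d},\mathbf d)$ on $\mathbb R^{mK}\times\mathcal D^K\times\mathcal D^K$ with $\mathbb E[\mathbf d_k-\bar{\mathbf d}_k\mid\bar{\mathbf u}_{\le k},\bar{\mathbf d}_{<k},\mathbf d_{<k}]=0$ for all $k$, the event
$$\mathcal E=\{\mathbf d,\bar{\mathbf d}\in\mathcal G,\ J(\mathbf u,\mathbf d)>J(\bar{\mathbf u},\bar{\mathbf d})+\eta\}$$
has probability at most $1/(S+1)$.

In words, the system can follow a reference copy of itself whose disturbances have the same conditional means. Tracking may fail with probability about $1/S$, although we will certify risks as small as $3e^{-S}$.

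**Theorem 3.** Let Assumption 3 hold, and let $\eta$ be a tracking margin for $S$. For every $r$:

(i) $P^\star(r+\eta)\le3e^{-\min\{\beta(r),S\}}$;

(ii) if $\beta(r)<S$, then $P^\star(r-\eta)\ge\frac1{10}e^{-\beta(r)}$.

The proof is in Appendix C. For contracting systems the margin is explicit.

**Proposition 2.** Let Assumption 3 hold, and let $\mathbf F_k=\mathbf f(\mathbf x,\mathbf u)+\mathbf D\mathbf d$, where $\|\mathbf D\|\le1$ for some inner-product norm on states. Suppose a Borel feedback $\mathbf u=\mathbf k(\mathbf x,\bar{\mathbf x},\bar{\mathbf u})$ ensures, for some $a\in(0,1]$ and $\mathcal L>0$, that
$$\|\mathbf f(\mathbf x,\mathbf u)-\mathbf f(\bar{\mathbf x},\bar{\mathbf u})\|\le a\|\mathbf x-\bar{\mathbf x}\|,\qquad J(\mathbf u,\mathbf d)\le J(\bar{\mathbf u},\bar{\mathbf d})+\mathcal L\max_k\|\mathbf x_k-\bar{\mathbf x}_k\|.$$
Let $T=\sum_{i<K}a^{2i}$ and $\varsigma^2=\sup_{\mu\in\mathcal P}\int\|\mathbf z\|^2d\mu$. Then a tracking margin for $S$ is
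$$\eta=6\mathcal L\sqrt{V\Gamma},\qquad V=2\varsigma^2T+\delta^2\big(2S+\ln(40K)\big),\qquad\Gamma=\ln\big(2K(S+1)\big).\tag{10}$$

The proof is in Appendix D. At risk $e^{-S}$, the erosion radius of [4] grows like $\sqrt{TS}$. In (10), the memory $T$ and the exponent $S$ add instead of multiplying. The margin is therefore of lower order when both are large compared with $\Gamma$. For fast dynamics or moderate risks it need not be small.

The Freedman and ISSf bounds both appear as estimates of $\beta$. Take the Freedman class and $J=\max_k(-h(\mathbf x_k))$, with $J=\infty$ for inputs outside a compact set. Suppose $h(\mathbf x_0)\ge0$, and that a feasible feedback gives $h(\mathbf x_{k+1})\ge\alpha h(\mathbf x_k)-\|\mathbf v_k\|$. A violation at level $r\ge0$ then requires $\sum_k\|\mathbf v_k\|\ge\alpha^K(h(\mathbf x_0)+r)$. The moment generating function bound of [8] gives
$$I(\mathbf z)\ge t\|\mathbf z\|-\tfrac{\sigma^2}{\delta^2}\big(e^{t\delta}-1-t\delta\big),\qquad t\ge0.$$
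Optimizing over $t$ shows that $e^{-\beta(r)}$ is at most the right side of (2). ISSf says that $\beta(r)=\infty$ for $r\ge\delta/(1-\alpha)$.

## IV. Case Study: Bipedal Obstacle Avoidance

We apply the results analytically to the walking model of [7]. Its step-to-step dynamics are $\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf u_k+\mathbf D\mathbf d_k$, where $\mathbf u_k$ is the foot placement and $\mathbf d_k$ is uniform on a ball. The position $\mathbf p_k$ must avoid a disc with center $\boldsymbol\rho$ and radius $R$.

Fix a nominal gait with clearances $c_k>0$, outward obstacle normals $\hat{\mathbf e}_k$, and foot-placement slacks $b_k>0$. For deviations from this gait, put
$$J=\max_k\ \max\big\{|\hat{\mathbf e}_k^\top\Delta\mathbf p_k|/c_k,\ \|\Delta\mathbf u_k\|/b_k\big\}.$$
Then $J\le1$ implies safety, and Assumptions 1 and 2 hold.

Suppose a stochastic design attains level $r_1$ with risk $\epsilon_1$, and a robust design attains level $r_2$ with zero risk. By (7) and (8), a relay of just these two stages satisfies
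$$P_\pi(r_1)\le2\epsilon_1,\qquad P_\pi(r_1+r_2)=0.$$
The robot keeps the narrow corridor of the stochastic design with at most twice its risk bound, and gains an almost-sure guarantee. If both designs are linear, the fictitious past cancels. Each stage is then the original controller driven by the disturbances since its start, and (6) is a second-order cone feasibility problem.

Thm. 3 treats the obstacle without convexification. Let $J$ be the maximum over time of $R-\|\mathbf p_k-\boldsymbol\rho\|$ and $\|\mathbf u_k\|-u_{\max}$. If $\mathbf A+\mathbf B\mathbf G$ is Schur stable, the feedback $\mathbf u=\bar{\mathbf u}+\mathbf G(\mathbf x-\bar{\mathbf x})$ satisfies Prop. 2 in a suitably scaled Lyapunov norm. The game (9) then bounds the optimal risk from both sides.

## V. Conclusion

For linear systems with symmetric convex constraints and sign-invariant disturbance models, one nonlinear controller competes with separate designs for all risk levels. The threshold for the required dilation is $e$ when disturbances are bounded and zero-mean. Our lower bound uses boundedness, so the best factor for Gaussian noise remains open. We also do not know whether the risk factor must diverge as the dilation approaches $e$. For nonlinear systems, we have located the optimal curve only up to a margin, whose constants are not optimized. Numerical and hardware evaluation are left to future work.

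## Appendix

### A. Proof of Theorem 2

Rescale so that $[-1,1]$ is the smallest closed interval supporting every law in $\mathcal P$. Since $\kappa<e$, we can choose integers $N,L$ and $\gamma\in(0,1)$ such that, with $\omega=1+1/N$,
$$(L+N)(1+\gamma)\kappa<L(1-\gamma)\omega^N.\tag{11}$$
Choose $\mu\in\mathcal P$ with $p=\mu([1-\gamma,1])>0$.

**(1) The system.** Divide time into $L$ blocks of lengths $n_1\le\dots\le n_L$, followed by one last step. Let $\bar d_i$ be the average disturbance in block $i$. The input at the first step after block $i$ selects numbers $z_{il}$ for $i<l\le L$. Put
$$z_{ii}=\bar d_i-\sum_{l>i}z_{il},\qquad J=\sum_{l=1}^L\omega^l\max_{i\le l}|z_{il}|.$$
The array $(z_{il})$ is the terminal state of a linear time-varying system, and $J$ is a norm of it.

**(2) The achievable curve.** For $1\le j\le L$, consider the controller that places all of $\bar d_i$ in $z_{ij}$ when $i\le j$, and in $z_{iL}$ when $i>j$. It has
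$$J\le\omega^j+\omega^L\max_{i>j}|\bar d_i|,$$
where an empty maximum is zero. Under every admissible law, $\mathbb E\bar d_i^2\le1/n_i$. By Chebyshev's inequality, the risk of this controller at level $r_j=(1+\gamma)\omega^j$ is at most
$$\epsilon_j=\frac{L\omega^{2L}}{\gamma^2n_{j+1}}\quad(j<L),\qquad\epsilon_L=0.$$
So the curve equal to $\epsilon_j$ on $[r_j,r_{j+1})$ and to zero on $[r_L,\infty)$ is pointwise achievable. Choose the block lengths successively, so large that
$$\psi(\epsilon_j)<p^{\,n_1+\dots+n_j}/L\qquad\text{for every }j.$$

**(3) One trajectory that meets every level.** Suppose a controller has $P_\pi(\kappa r_j)\le\psi(\epsilon_j)$ for all $j$. Let the disturbances be independent with law $\mu$. The quantity
$$J_j=\sum_{l=1}^L\omega^l\max_{i\le\min\{j,l\}}|z_{il}|\le J$$
depends only on the first $j$ blocks. Conditioned on all disturbances being at least $1-\gamma$, the event $J_j>\kappa r_j$ therefore has probability less than $1/L$. Hence there is a trajectory on which, for all $j$,
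$$\bar d_j\ge1-\gamma\qquad\text{and}\qquad\omega^{-j}J_j\le(1+\gamma)\kappa.$$

**(4) Summation.** On this trajectory, let $y_l=\max_{i\le l}|z_{il}|$. We have $\sum_{l\ge j}|z_{jl}|\ge1-\gamma$ and $|z_{jl}|\le y_l$. Using $\omega^{l-j}\ge\omega^N-(\omega^N-\omega^{l-j})_+$ gives
$$\begin{aligned}\omega^{-j}J_j&\ge\sum_{l<j}\omega^{l-j}y_l+\sum_{l\ge j}\omega^{l-j}|z_{jl}|\\&\ge(1-\gamma)\omega^N+\sum_{l<j}\omega^{l-j}y_l-\sum_{l\ge j}(\omega^N-\omega^{l-j})_+\,y_l.\end{aligned}$$
Sum over $j=1,\dots,L$. Since
$$\sum_{t=1}^{L-l}\omega^{-t}=N(1-\omega^{l-L}),\qquad\sum_{t=0}^{N-1}(\omega^N-\omega^t)=N,$$
the coefficient of $y_l$ is at least $-N\omega^{l-L}$. Also, $\sum_l\omega^{l-L}y_l=\omega^{-L}J_L$. Thus
$$L(1-\gamma)\omega^N\le\sum_{j=1}^L\omega^{-j}J_j+N\omega^{-L}J_L\le(L+N)(1+\gamma)\kappa,$$
which contradicts (11). $\blacksquare$

### B. Proof of Proposition 1

**(a)** Let $\bar d$ be the average of the $K$ disturbances, take $M>2\kappa$, and put $J=\max\{|u_0|,M(\bar d-u_0)\}$. The choice $u_0=1$ has zero risk at level $1$. By Hoeffding's inequality, $u_0=1/M$ has risk at most $e^{-K/(2M^2)}$ at level $1/M$. These two designs define a step function $\epsilon$.

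Take $K$ so large that $Ce^{-K/(2M^2)}<1$. The requirement at $r=1/M$ forces $|u_0|\le\kappa/M$. The all-ones disturbance then gives $J\ge M-\kappa>\kappa$, which violates the requirement at $r=1$.

**(b)** Let $K=n+1$, with $n$ a power of two, and let $\mathbf W$ be an $n\times n$ Hadamard matrix. Write $\mathbf y=(d_0,\dots,d_{n-1})$ and $\mathbf z=(u_1,\dots,u_n)$, and put
$$J=\|\mathbf u\|_\infty+n^{-3/4}\|\mathbf W(\mathbf y-\mathbf z)\|_\infty.$$
The linear controller $u_0=0$, $\mathbf z=\mathbf y$ has zero risk at level $1$. By Hoeffding's inequality, $\mathbf u=\mathbf 0$ has risk at most $2/n$ at level $t_n=2n^{-1/4}\sqrt{\ln n}$. Take $n>4C$ with $t_n<1$, and let $\epsilon$ be the resulting step function.

Suppose that $\mathbf z=\mathbf L\mathbf y+\mathbf c$ meets the requirement. Flipping $y_k$ shows that $|z_k|\ge|L_{kk}|$ with probability at least $1/2$. Hence $|L_{kk}|\le\kappa t_n$.

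For each row $\mathbf w$ of $\mathbf W$, testing $\mathbf y=\pm\mathbf w$ gives $\mathbf w^\top(\mathbf I-\mathbf L)\mathbf w\le\kappa n^{3/4}$. The average of the left side over the rows is $\operatorname{tr}(\mathbf I-\mathbf L)\ge n(1-\kappa t_n)$. Thus $\kappa\ge n^{1/4}/(1+2\sqrt{\ln n})$, which fails for large $n$. $\blacksquare$

### C. Proof of Theorem 3

Let $\theta=1/(S+1)$.

**Part (i).** We use the following case of the Superhedging Theorem of [16]. Consider a Borel adapted vector process on a finite product of Polish spaces. Assume that any predictable linear gain from its increments that is nonnegative on all paths is identically zero. If a bounded Borel function has expectation at most $\theta$ under every martingale law, then on every path it is at most $\theta$ plus such a gain, with universally measurable coefficients.

Apply this to paths that reveal $\bar{\mathbf u}_k$, with zero increment, and then $(\bar{\mathbf d}_k,\mathbf d_k)$, with increment $\mathbf d_k-\bar{\mathbf d}_k$. Starting from any path, swapping each pair independently with probability $1/2$ gives a finitely supported martingale law that charges that path. So the hypothesis holds. By Definition 3(b), there are vectors $\mathbf a_k(\bar{\mathbf u}_{\le k},\bar{\mathbf d}_{<k},\mathbf d_{<k})$ such that, on every path,
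$$\mathbb 1_{\mathcal E}\le\theta+\sum_k\mathbf a_k^\top(\mathbf d_k-\bar{\mathbf d}_k).\tag{12}$$

By the Gibbs variational principle,
$$\Lambda(\mathbf q):=\sup_{\mu\in\mathcal P}\ln\int e^{\mathbf q^\top\mathbf z}\,d\mu=\sup_{\mathbf z\in\mathcal D}\big(\mathbf q^\top\mathbf z-I(\mathbf z)\big).\tag{13}$$
Both $\Lambda(\mathbf q)$ and $\mathbf q^\top\mathbf z$ are $\delta$-Lipschitz in $\mathbf q$. We can therefore choose $\mathbf z(\mathbf q)$, constant on each cell of a fine grid, that attains the last supremum to within $\theta/K$.

We may assume $\beta(r)>0$. Take $0<b<\min\{\beta(r),S\}$, and a map $\bar\pi$ that is safe at level $r$ whenever $I(\mathbf v)\le b$. The controller simulates a reference system with disturbance $\bar{\mathbf d}=\mathbf v$, where
$$\bar{\mathbf u}_k=\bar\pi_k(\mathbf v_{<k}),\qquad\mathbf q_k=S\mathbf a_k,\qquad\mathbf v_k=\mathbf z(\mathbf q_k),$$
and applies the input given by $\mathsf T_k$. All these quantities are functions of $\mathbf d_{<k}$. They are universally measurable, since $\bar\pi$ is evaluated at only countably many arguments.

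Let $Y=\sum_k(\mathbf q_k^\top\mathbf d_k-\Lambda(\mathbf q_k))$. Then $\mathbb Ee^Y\le1$ under every admissible law. By the choice of $\mathbf v_k$ and (12),
$$Y\ge\sum_k\mathbf q_k^\top(\mathbf d_k-\mathbf v_k)+I(\mathbf v)-\theta\ge S\,\mathbb 1_{\mathcal E}+I(\mathbf v)-1.$$
If $Y<b-1$, then $\mathcal E$ does not occur and $I(\mathbf v)<b$. So $\mathbf v\in\mathcal G$ and $J(\bar{\mathbf u},\mathbf v)\le r$. If also $\mathbf d\in\mathcal G$, it follows that $J(\mathbf u,\mathbf d)\le r+\eta$.

By Markov's inequality, the risk at level $r+\eta$ is at most $e^{1-b}+e^{-S}/40$. Letting $b$ increase to $\min\{\beta(r),S\}$ proves (i).

**Part (ii).** Take $\beta(r)<b<b'\le S$. We first construct a measurable adversary for (9).

Call a final position $(\mathbf u,\mathbf v)$ *lost* if $I(\mathbf v)<b$ and $J(\mathbf u,\mathbf v)>r$. Call an earlier position $(\mathbf u_{<k},\mathbf v_{<k})$ lost if, for every $\mathbf u_k$, some $\mathbf v_k$ leads to a lost position. The initial position is lost, since otherwise a causal map could avoid lost positions throughout, giving $\beta(r)\ge b$.

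We claim that for fixed $\mathbf v_{<k}$, the lost values of $\mathbf u_{<k}$ form an open set. For $k=K$, this follows from Assumption 3. For the backward induction, we may assume $I(\mathbf v_{<k})<b$, as otherwise the set is empty. Let $O$ be the set of $\mathbf u_{\le k}$ for which some $\mathbf v_k$ leads to a lost position. It is a union of open sets. It also contains all sufficiently large inputs, since $I(\mathbf 0)=0$ and $\{J\le r\}$ is bounded. Its complement is therefore compact. The projection of that complement is the set of $\mathbf u_{<k}$ that are not lost, which proves the claim.

Countably many of these open sets cover $O$. Choosing the first applicable one at each step gives countably valued Borel maps $\mathbf v_k=\phi_k(\mathbf u_{\le k})$ such that
$$I(\mathbf v)<b\quad\text{and}\quad J(\mathbf u,\mathbf v)>r\qquad\text{for every }\mathbf u.\tag{14}$$
For each value $\mathbf z$ of these maps, choose $\mu_{\mathbf z}\in\mathcal P$ and a law $\nu_{\mathbf z}$ with mean $\mathbf z$ such that $\mathrm{KL}(\nu_{\mathbf z}\|\mu_{\mathbf z})\le I(\mathbf z)+(b'-b)/K$.

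Now let $\pi$ be any controller, and use the real system as the reference:
$$\bar{\mathbf u}=\pi(\mathbf d),\qquad\mathbf u_k=\mathsf T_k(\bar{\mathbf u}_{\le k},\mathbf d_{<k},\mathbf v_{<k}),\qquad\mathbf v_k=\phi_k(\mathbf u_{\le k}).$$
Each $\mathbf v_k$ is a function of $\mathbf d_{<k}$. Let $\mathbb Q$ and $\mathbb P$ draw $\mathbf d_k$ from $\nu_{\mathbf v_k}$ and $\mu_{\mathbf v_k}$, respectively. Then $\mathbb P$ is admissible, and the chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le b'$.

Under $\mathbb Q$, the differences $\mathbf v_k-\mathbf d_k$ have conditional mean zero. By (14) and Definition 3, the event
$$A=\{\mathbf d\notin\mathcal G\}\cup\{J(\pi(\mathbf d),\mathbf d)>r-\eta\}$$
has $\mathbb Q(A)\ge1-\theta$. The data processing inequality gives $\mathbb Q(A)\ln(1/\mathbb P(A))\le b'+\ln2$. Hence
$$\ln\frac1{\mathbb P(A)}\le\Big(1+\frac1S\Big)(b'+\ln2)\le b'+1+\tfrac32\ln2<b'+\ln8.$$
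Thus $P_\pi(r-\eta)\ge e^{-b'}/8-e^{-S}/40\ge e^{-b'}/10$. Letting $b'$ decrease to $\beta(r)$ proves (ii). $\blacksquare$

### D. Proof of Proposition 2

Use the given feedback as the tracker. Let $\mathcal G$ consist of the sequences with $\sum_{i<k}a^{2(k-1-i)}\|\mathbf d_i\|^2\le V$ for all $k\le K$.

**Property (a).** Hoeffding's lemma and (13) give $I(\mathbf z)\ge\|\mathbf z\|^2/(2\delta^2)$, so $\{I\le S\}\subseteq\mathcal G$. Since $e^t\le1+2t$ on $[0,1]$, every admissible law satisfies
$$\mathbb E\exp\Big(\delta^{-2}\sum_{i<k}a^{2(k-1-i)}\|\mathbf d_i\|^2\Big)\le e^{2\varsigma^2T/\delta^2}.$$
Markov's inequality and a union bound give $\mathbb P\{\mathbf d\notin\mathcal G\}\le e^{-2S}/40$.

**Property (b).** We use a pathwise form of Pinelis's hyperbolic cosine argument [22]. The Hessian of $\cosh\|\mathbf z\|$ has norm at most $\cosh\|\mathbf z\|$. For $y=\|\boldsymbol\xi\|\le0.4$, Taylor's formula gives
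$$\cosh\|\mathbf z+\boldsymbol\xi\|\le\cosh\|\mathbf z\|\,\big(1+t+e^y-1-y\big)\le\cosh\|\mathbf z\|\,(1+t)\,e^{y^2},\tag{15}$$
where $t=\tanh\|\mathbf z\|\,\langle\mathbf z/\|\mathbf z\|,\boldsymbol\xi\rangle$, with $t=0$ at $\mathbf z=\mathbf 0$. The last step uses $e^y-1-y\le0.6y^2$ and $1+t\ge0.6$.

Put $\lambda=\frac15\sqrt{\Gamma/V}$. Since $V\ge\delta^2\Gamma$, we have $2\lambda\delta\le0.4$. Fix $k$, and for $i<k$ define
$$\mathbf z_i=\lambda a^{k-1-i}\big(\mathbf f(\mathbf x_i,\mathbf u_i)-\mathbf f(\bar{\mathbf x}_i,\bar{\mathbf u}_i)\big),\qquad\boldsymbol\xi_i=\lambda a^{k-1-i}\mathbf D(\mathbf d_i-\bar{\mathbf d}_i).$$
Then $\mathbf z_0=\mathbf 0$ and $\|\mathbf z_{i+1}\|\le\|\mathbf z_i+\boldsymbol\xi_i\|$. If $\mathbf d,\bar{\mathbf d}\in\mathcal G$, then $\sum_i\|\boldsymbol\xi_i\|^2\le4\lambda^2V=0.16\Gamma$, and iterating (15) yields
$$\cosh\big(\lambda\|\mathbf x_k-\bar{\mathbf x}_k\|\big)\le e^{0.16\Gamma}\prod_{i<k}(1+t_i).$$

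Each $t_i$ has conditional mean zero, so the product is nonnegative with mean one. If also $\|\mathbf x_k-\bar{\mathbf x}_k\|>6\sqrt{V\Gamma}$, the product is at least $\frac12e^{1.04\Gamma}\ge K(S+1)$. Markov's inequality and a union bound over $k=1,\dots,K$ show that $\mathcal E$ has probability at most $1/(S+1)$. $\blacksquare$
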